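# FINITE LENGTH AND SHARP RATES FOR THE INERTIAL NORMAL S-TYPE TSENG ALGORITHM AT NON-FLAT SOLUTIONS OF DEFINABLE PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial normal S-type Tseng algorithm, with step size below $1/L$ and an explicit bound on the inertia, for $L$-Lipschitz variational inequalities in $\mathbb R^d$ with locally definable data, for example semi-algebraic or real analytic data. For a pseudo-monotone operator, we prove that the steps and residuals are summable if the operator is nonzero at the limit, or is $C^3$ there and does not vanish to third order. A Hölder error bound with exponent $\gamma\in(0,1)$ then gives the sharp rate $O(n^{-\gamma/(1-\gamma)})$, which doubles the classical exponent. Both conclusions fail for an analytic operator with a cubic zero. The proof shows that, near the points just described, pseudo-monotonicity implies monotonicity up to a defect proportional to the residual. This property and local definability already force local convergence with finite length, without a potential function or a Minty solution.

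**Mathematics Subject Classification.** 47J20, 47J25, 47H05, 03C64.

**Keywords.** Pseudo-monotone operator, Tseng's extragradient method, finite length, o-minimal structure.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $A:X\to X$ be $L$-Lipschitz continuous. The problem $\mathrm{VI}(C,A)$ asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

Fix $\mu\in(0,1/L)$. The solution set $\Omega$ is the zero set of the residual $E(x)=\|x-P_C(x-\mu Ax)\|$.

Korpelevich [14] solved the monotone problem with two projections per step. Tseng [23] removed one of them by iterating the operator

$$Tz=u-\mu(Au-Az),\qquad u=P_C(z-\mu Az). \tag{1.2}$$

Boţ, Csetnek and Vuong [6] extended his analysis to pseudo-monotone operators. To gain speed, Sahu and Singh [19] combined $T$ with inertia and with the normal S-iteration of [18]:

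$$z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=T\big((1-\beta_n)z_n+\beta_nTz_n\big). \tag{1.3}$$

Their theorem concerns weak convergence. They examine speed numerically, on an analytic pseudo-monotone operator over a box in $\mathbb R^3$. This raises the question of how fast (1.3) converges on problems of that kind.

The usual Fejér argument gives $\sum E(x_n)^2<\infty$, so the best of the first $n$ residuals is $o(n^{-1/2})$. Suppose in addition that

$$\operatorname{dist}(x,\Omega)\le \mathrm{const}\cdot E(x)^\gamma\quad\text{near the limit},\qquad 0<\gamma<1. \tag{1.4}$$

The same argument then gives the rate $n^{-\gamma/(2(1-\gamma))}$ for the iterates; see Borwein, Li and Tam [4], and Liu and Lourenço [16] for more general error bounds.

More is known for gradients. The work of Łojasiewicz [17] and Kurdyka [15] yields trajectories of finite length, and it carries over to proximal and inertial Tseng-type methods for minimization [2, 5]. Daniilidis and Drusvyatskiy [8] proved finite length for tame sweeping processes. For the proximal point method, Jia, Shehu and Yao [12, Thm. 8.7] obtain the exponent $\gamma/(1-\gamma)$ from maximal monotonicity and a growth condition.

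A pseudo-monotone operator generally has neither a potential nor a nonexpansive resolvent. We prove the following.

- A Lipschitz pseudo-monotone problem is *almost monotone* at every *non-flat* point (Definition 2.1 and Proposition 3.2). For a $C^3$ operator, the only exceptional points are zeros of order at least three. This holds in every Hilbert space.
- In $\mathbb R^d$, under conditions (C1) and (C2) below, (1.3) converges locally with finite length near each solution at which the problem is almost monotone and locally definable (Theorem 3.10). The best residual is $o(1/n)$, and under (1.4) the iterates converge at the rate $n^{-\gamma/(1-\gamma)}$.
- For locally definable pseudo-monotone problems, these conclusions hold from every starting point for which the limit is non-flat (Theorem 3.11). They also hold locally for definable equations that are monotone after a submersive change of variables (Theorem 3.12).

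Section 2 contains definitions and facts about definable sets. Section 3 states the algorithm and proves the results. Section 4 shows that the rate is attained and that non-flatness and definability cannot be omitted.

## 2. PRELIMINARIES

We write $B(x,r)$ for a closed ball and $N_C$ for the normal cone, which is empty outside $C$. The symbol $\lesssim$ denotes inequality up to a constant that depends only on data already fixed.

**Definition 2.1.** Let $p\in X$.

1. $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in X$.
2. The point $p$ is *non-flat* if either $Ap\ne0$, or $A$ is $C^3$ near $p$ and $\|Ax\|/\|x-p\|^3$ is unbounded as $x\to p$.
3. $\mathrm{VI}(C,A)$ is *almost monotone at $p$* if there are $K,R>0$ such that
$$\langle v-w,x-y\rangle\ge-K\max\{\|v\|,\|w\|\}\,\|x-y\|^2 \tag{2.1}$$
whenever $x,y\in B(p,R)$, $v\in(A+N_C)x$ and $w\in(A+N_C)y$.

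Inequality (2.1) is a form of the $\varphi$-monotonicity of [9]. What matters here is that the defect vanishes linearly with $v$ and $w$.

**Definition 2.2** ([10, 11]). An *o-minimal structure* is a sequence of Boolean algebras of subsets of $\mathbb R^m$, $m\ge1$, that contains the semi-algebraic sets, is closed under products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and maps whose graphs are members, are *definable*. We call $\mathrm{VI}(C,A)$ *definable near $p$* if the restrictions of $A$ and $C$ to some ball around $p$ are definable in one such structure.

Semi-algebraic problems are definable near every point. So are problems in which $A$ is real analytic and $C$ is given by finitely many analytic inequalities. Sets described by first-order formulas in definable sets are definable. By [22] we may enlarge the structure to contain $\exp$, so that all real powers are definable.

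**Lemma 2.3** ([10, 11]).

1. *Every definable family of nonempty sets has a definable selection.*
2. *A definable real function on $(0,\varepsilon_0)$ is monotone and $C^1$ near $0$, with definable derivative.*
3. *For a definable family of maps $F_\lambda:D_\lambda\subset\mathbb R\to\mathbb R^m$, each $D_\lambda$ splits into a uniformly bounded number of points and intervals on which all coordinates of $F_\lambda$ are monotone. Hence the total variation of $F_\lambda$ is at most a uniform constant times the diameter of its range.*

**Definition 2.4.** Let $\gamma\in[0,1)$. A function $\Lambda\ge0$, defined for small $\varepsilon>0$, is a *$\gamma$-gauge* if $\Lambda(\varepsilon)\to0$ and $\Lambda(\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$, and $\sum_j\Lambda(2^{-j})<\infty$.

**Lemma 2.5.**

1. *Let $x(\varepsilon)=\bar x+O(\varepsilon^\gamma)$ be a definable curve and let $\zeta\in(0,1)$. Then $\|x(\varepsilon)-x(\zeta\varepsilon)\|$ and $\varepsilon\sup_{[\varepsilon/2,\varepsilon]}\|\dot x\|$ are $\gamma$-gauges.*
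2. *If $F$ is definable and $\varepsilon^{b_2}\lesssim F(\varepsilon)\lesssim\varepsilon^{b_1}$, then $\varepsilon\dot F/F$ tends to a limit in $[b_1,b_2]$.*

*Proof.* (1) Near $0$, the coordinates of $x$ and the function $\|\dot x\|$ are monotone. So the length $\lambda(\varepsilon)$ of $x$ on $(0,\varepsilon]$ tends to $0$ and is $O(\varepsilon^\gamma)$. The two quantities are at most $\lambda(\varepsilon)-\lambda(\zeta\varepsilon)$ and $4(\lambda(2\varepsilon)-\lambda(\varepsilon/4))$, and these have finite dyadic sums.

(2) The limit exists in $[-\infty,\infty]$ by Lemma 2.3(2). By l'Hôpital's rule it equals $\lim\log F/\log\varepsilon$. □

## 3. MAIN RESULTS

**Algorithm 3.1** ([19]). Let $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $x_0,x_1\in X$. For $n\ge1$, set

$$\begin{cases}z_n=x_n+\alpha_n(x_n-x_{n-1}),\\ u_n=P_C(z_n-\mu Az_n),\\ y_n=(1-\beta_n)z_n+\beta_n[u_n-\mu(Au_n-Az_n)],\\ w_n=P_C(y_n-\mu Ay_n),\\ x_{n+1}=w_n-\mu(Aw_n-Ay_n).\end{cases}$$

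Put $\sigma=\mu L$, $\tau=(1-\sigma)/(1+\sigma)$ and $L^*=(1+\sigma)^2+\sigma$. By the triangle inequality, $T$ is $L^*$-Lipschitz [19, Prop. 3.2(a)]. We assume:

- **(C1)** $\alpha_n\to\alpha<1$;
- **(C2)** $\alpha(1+\alpha)<\nu(1-\alpha)^2$, where
$$\nu=\inf_n\max\left\{\Big(\frac{\beta_n}{1-\beta_n+\tau}+\frac1\tau\Big)^{-1},\ \frac{\beta_n(1-\beta_n)}{(1+\beta_nL^*)^2}\right\}.$$

These conditions include the following cases.

- Since $\nu\ge\tau/2$, they hold whenever $\alpha_n=0$. If also $\beta_n=0$, the algorithm is Tseng's method.
- They follow from (D1) and (D2) of [19]. In the notation used there, let $\bar\beta$ be the upper bound for $\beta_n$, and put $Q=2qL^{*2}$ and $m=\alpha+\delta\bar\beta$. The formula for $\bar\beta$ gives $Q\alpha(1+\alpha)<\delta(1-\bar\beta)(1/m-\alpha)$. Since $(m-\alpha)(1/m-\alpha)\le(1-\alpha)^2$ and $Q\beta_n^2\ge(1+\beta_nL^*)^2$, we get
$$\frac{\alpha(1+\alpha)}{(1-\alpha)^2}<\frac{1-\bar\beta}{Q\bar\beta}\le\nu.$$
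The inequality persists for $\lim\alpha_n\le\alpha$.

The first proposition makes the first-order necessary condition for pseudo-monotonicity [13] quantitative. Its second case is a nonlinear relative of Finsler's lemma on pairs of quadratic forms.

**Proposition 3.2.** *Let $A$ be pseudo-monotone and $L$-Lipschitz on a real Hilbert space, and let $p$ be non-flat. Then $\mathrm{VI}(C,A)$ is almost monotone at $p$ for every nonempty closed convex set $C$.*

*Proof.* By pseudo-monotonicity,

$$\langle Ax,h\rangle=0\ \Longrightarrow\ \langle A(x+th)-Ax,h\rangle\ge0\quad(t>0). \tag{3.1}$$

We claim that, for some $K_0>0$, all $x$ near $p$ and all unit vectors $h$,

$$\liminf_{t\downarrow0}t^{-1}\langle A(x+th)-Ax,h\rangle\ge-K_0|\langle Ax,h\rangle|. \tag{3.2}$$

*Case 1: $Ap\neq0$.* Let $h'$ be the projection of $h$ onto $(Ax)^\perp$. Then (3.1) gives

$$0\le\langle A(x+th')-Ax,h'\rangle\le\langle A(x+th)-Ax,h\rangle+2Lt\|h-h'\|.$$

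Since $\|h-h'\|=|\langle Ax,h\rangle|/\|Ax\|$, the claim follows.

*Case 2: $Ap=0$.* Take $p=0$. We first show that $DA(0)\ne0$. Otherwise $Ax=Sx+O(\|x\|^3)$, where $S$ is a homogeneous quadratic map, and $S\ne0$ by non-flatness.

Pseudo-monotonicity gives $\langle Ax,x\rangle\ge0$. Hence the odd function $\langle Sx,x\rangle$ vanishes. If $\langle Sx,y\rangle>0$, pseudo-monotonicity at $tx,ty$ with $t\downarrow0$ gives $\langle Sy,x\rangle\le0$. Replacing $x$ by $-x$ gives the reverse inequality. Thus the polynomial $\langle Sy,x\rangle$ vanishes on a nonempty open set. So $S=0$, a contradiction.

We can therefore choose unit vectors $e,f$ and constants $c,H_0>0$ with $\langle DA(x)e,f\rangle\ge c/2$ and $\|D^2A(x)\|\le H_0$ near $0$. Put $m=(2H_0+2)/c$ and fix a small $t_0\in(0,1/m]$. Let $\|x\|\le t_0$ and $\|Ax\|\le t_0^2/2$. For $|t|\le t_0$ define

$$h_t=h-mtf,\qquad P(t)=\langle A(x+te),h_t\rangle,\qquad Q(t)=\langle DA(x+te)h_t,h_t\rangle .$$

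Then $P''\le2H_0-mc=-2$. Since $A$ is $C^3$, we have $|Q'|,|Q''|\le H_1$ with $H_1$ independent of $x$ and $h$. By (3.1), $Q\ge0$ at every zero of $P$. This settles the case $P(0)=0$, and after changing the sign of $h$ we may assume $P(0)>0$.

If $|P'(0)|\ge t_0/2$, concavity gives a zero of $P$ with $|t|\le2P(0)/t_0\le t_0$. Hence $Q(0)\ge-2H_1P(0)/t_0$.

Otherwise $P(\pm t_0)<0$, so $P$ has zeros $t_-<0<t_+$. Comparison with the parabola $(t-t_-)(t-t_+)$ gives

$$P(0)\ge|t_-|t_+,\qquad Q(0)\ge-\tfrac12H_1|t_-|t_+ .$$

So $Q(0)\ge-\frac12H_1P(0)$, and (3.2) is proved.

Now let $x\ne y$ be close to $p$, with $\ell=\|x-y\|\le1/K_0$ and $h=(x-y)/\ell$. The Lipschitz function $\phi(t)=\langle A(y+th),h\rangle$ satisfies $\phi'\ge-K_0|\phi|$ almost everywhere. For $v,w$ as in (2.1), we have $\langle v,h\rangle\ge\phi(\ell)$ and $\langle w,h\rangle\le\phi(0)$. There is nothing to prove unless

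$$\phi(\ell)\le\langle v,h\rangle<\langle w,h\rangle\le\phi(0).$$

In that case, the differential inequality shows that $\phi(0)$ and $\phi(\ell)$ are nonzero, have the same sign, and have ratio in $[e^{-K_0\ell},e^{K_0\ell}]$. Therefore

$$\langle w-v,h\rangle\le\phi(0)-\phi(\ell)\le2K_0\ell\min\{|\phi(0)|,|\phi(\ell)|\}\le2K_0\ell\|v\|.$$

This gives (2.1) with $K=2K_0$. □

Until the end of Proposition 3.9, we assume that $X=\mathbb R^d$, that $p\in\Omega$, and that $\mathrm{VI}(C,A)$ is almost monotone at $p$ and definable near $p$. We do not assume pseudo-monotonicity.

Put $M=\mu(A+N_C)$. It satisfies (2.1) with the same $K$. After shrinking $R$, the compact sets

$$G_\varepsilon=\{(x,v):x\in B(p,R),\ v\in Mx,\ \|v\|\le\varepsilon\}$$

form a definable family. On $X\times X$ we use the quadratic form $q(x,v)=\langle x,v\rangle$.

The map $u\mapsto P_C(z-\mu Au)$ is a contraction. Hence $(I+M)^{-1}$ is single-valued, defined everywhere and $(1-\sigma)^{-1}$-Lipschitz. Each point $(c_0,f_0)$ of the graph of $M$ thus starts a unique *proximal orbit*

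$$c_t=c_{t-1}-f_t,\qquad f_t\in Mc_t\qquad(t=1,2,\dots).$$

**Proposition 3.3.** *Let $\ell_0=\min\{(1-\sigma)R/2,\ (1-\sigma)^2/(4K)\}$. Suppose that $c_0\in B(p,R/2)$ and $\|f_0\|\le\varepsilon/2$. For $0\le s\le t\le\ell_0/\varepsilon$:*

*(a) $(c_t,f_t)\in G_\varepsilon$ and $\|f_t\|\le\|f_s\|+K(1-\sigma)^{-2}(t-s)\varepsilon^2$;*

*(b) $\|c_t-y\|\le2(\|c_0-y\|+t\|w\|)$ for every $(y,w)\in G_\varepsilon$.*

*Proof.* (a) Suppose the assertion holds up to $t-1$. The Lipschitz bound for the resolvent gives $\|f_t\|\le\varepsilon/(1-\sigma)$, so $c_t\in B(p,R)$. Applying (2.1) at $c_{t-1}$ and $c_t$ gives $\|f_t\|\le\|f_{t-1}\|+K(1-\sigma)^{-2}\varepsilon^2$. Summation completes the induction.

(b) By (2.1), $\|c_{t-1}-y-w\|^2\ge(1-2K\varepsilon)\|c_t-y\|^2$. Iterate this and use $Kt\varepsilon\le1/4$. □

We shall show that an orbit which keeps its speed for a long time must rotate with little dissipation. The next definition records such a rotation by four vectors. It involves averages of points of $G_\varepsilon$, which we control as in the transportation formula of [7]. Set

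$$\psi_\varepsilon(x,m)=\min\Big\{|\mathbb E\langle Y,Z-m\rangle|+3K\varepsilon\,\mathbb E\|Y-x\|^2+2\varepsilon\|\mathbb EY-x\|\Big\}.$$

The minimum is over finitely supported random pairs $(Y,Z)\in G_\varepsilon$ with $\mathbb EZ=m$, and is $+\infty$ if there are none.

Only the moments $\mathbb E(Y,Z,\langle Y,Z\rangle,\|Y\|^2)$ matter. By Carathéodory's theorem, they range over a definable family of compact sets. So $\psi$ is definable in $(\varepsilon,x,m)$. Averaging (2.1) over two independent pairs gives, for $P=(x,m)$ and $P'=(x',m')$,

$$q(P-P')\ge-\psi_\varepsilon(P)-\psi_\varepsilon(P')-3K\varepsilon\|x-x'\|^2. \tag{3.3}$$

**Definition 3.4.** Fix $\kappa\in(0,1)$. Let $\varepsilon,k>0$ and $0<\ell\le1/K$, and put $\delta=k^2\varepsilon^3/\ell$. An *$(\varepsilon,k,\ell)$-vortex with centre $x$* is a tuple $(x,m)=(x,m_0,m_1,m_2)$ such that the points $P_i=(x-ikm_i,m_i)$ satisfy

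$$\|m_1-m_2\|\ge\kappa\varepsilon,\qquad\psi_\varepsilon(P_i)\le\delta,\qquad|q(P_i-P_j)|\le\delta\qquad(0\le i,j\le2).$$

In particular, $\|m_i\|\le\varepsilon$. A vortex remains a vortex when $\ell$ is decreased. We write $|m|=\sum_i\|m_i\|$.

**Proposition 3.5.** *Let $(x,m)$ be an $(\varepsilon,k,\ell)$-vortex and $(x',m')$ a $(\theta\varepsilon,(1+h)k,\ell')$-vortex, where $1/2\le\theta\le1$ and $0<h\le1$. Suppose that their tolerances satisfy $\delta'\le4\delta$. Then, for an absolute constant $\Gamma_1\ge1$,*

$$\kappa^2hk\varepsilon^2\le\Gamma_1\Big[\delta+k\varepsilon|m'-\theta m|+(\|x'-x\|+hk\varepsilon)|m'-m|+K\varepsilon\|x'-x\|^2\Big]. \tag{3.4}$$

*Proof.* Put $k'=(1+h)k$, $\Delta_j=P_j'-P_j$, $P_3=P_0$ and $[(x,v),(y,w)]=\langle x,w\rangle+\langle y,v\rangle$. Consider

$$\Sigma=\sum_{j=0}^2[P_{j+1}-P_j,\Delta_j]=\sum_{j=0}^2\big(q(P_{j+1}-P_j)+q(\Delta_j)-q(P_{j+1}-P_j')\big).$$

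The first component of $\Delta_j$ is $x'-x-jk'(m_j'-m_j)-jhkm_j$. Hence

$$q(\Delta_j)\le(\|x'-x\|+2hk\varepsilon)\|m_j'-m_j\|.$$

Since $\psi_\varepsilon\le2\psi_{\theta\varepsilon}$, inequality (3.3) gives

$$-q(P_{j+1}-P_j')\le9\delta+3K\varepsilon(\|x'-x\|+6k\varepsilon)^2 .$$

Also $Kk^2\varepsilon^3\le\delta$. So $\Sigma$ is at most an absolute multiple of the bracket in (3.4).

For a lower bound, put $e_j=m_j'-\theta m_j$ and decompose

$$\Delta_j=(\theta-1)P_j+(x'-\theta x,0)+(-jk'e_j,e_j)-\theta hk\,(jm_j,0).$$

The first term contributes $(1-\theta)\sum_jq(P_{j+1}-P_j)\ge-3\delta$ to $\Sigma$. The second contributes $0$. The third contributes at least $-11k\varepsilon|m'-\theta m|$. The fourth contributes

$$\theta hk\big(\langle m_1,m_1-m_2\rangle-2\langle m_2,m_0-m_2\rangle\big)=\theta h\big(2k\|m_1-m_2\|^2+q(P_1-P_2)-q(P_0-P_2)\big),$$

which is at least $\kappa^2hk\varepsilon^2-2\delta$. The two bounds on $\Sigma$ give (3.4). □

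Definability now limits the vortices that can occur. Part (b) below follows an almost extremal definable curve, a device taken from [15].

**Proposition 3.6.** *Fix $\kappa\in(0,1)$ and $\gamma\in[0,1)$. Put*

$$a=\frac{1-\gamma}4,\qquad\Gamma'=\frac{16\Gamma_1}{a\kappa^2},\qquad H=\frac{32\Gamma_1\Gamma'}{\kappa^2}.$$

*Call a vortex admissible if $\varepsilon^{-a}\le k\le\ell/(H\varepsilon)$.*

*(a) There is $\Gamma_2$ such that, for all $\varepsilon,\ell,y$ and $r\le1/K$, at most $\Gamma_2(1+\sqrt{r/\ell})$ powers of two $k$ admit an admissible $(\varepsilon,k,\ell)$-vortex with centre in $B(y,r)$.*

*(b) Fix $\bar x\in X$ and $D>0$. Let $\Lambda_1(\varepsilon)$ be the supremum of $\ell$ over admissible $(\varepsilon,k,\ell)$-vortices with centre in $B(\bar x,D\varepsilon^\gamma)$, with $\sup\emptyset=0$. Then $\Lambda_1$ is a $\gamma$-gauge.*

*Proof.* (a) Consider all real $k$ that admit such a vortex, and select one vortex definably in $(\varepsilon,\ell,y,r,k)$. By Lemma 2.3(3), these $k$ form boundedly many points and intervals. As functions of $k$, the selected $x$ and $m$ have total variations $\lesssim r$ and $\lesssim\varepsilon$.

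Put $h(k)=2\Gamma_1k\varepsilon/(\kappa^2\ell)\le1$. Apply (3.4) with $\theta=1$ to $k$ and $(1+h(k))k$. The term $\Gamma_1\delta$ equals half of the left side. Writing $\Delta x$ and $\Delta m$ for the increments, we obtain

$$h\lesssim\frac{|\Delta m|}\varepsilon+\frac1{h\ell}\Big(\frac{\|\Delta x\||\Delta m|}{\varepsilon}+K\|\Delta x\|^2\Big),$$

and hence

$$h\lesssim\frac{|\Delta m|}\varepsilon+\Big(\frac{\|\Delta x\||\Delta m|}{\varepsilon\ell}\Big)^{1/2}+\Big(\frac K\ell\Big)^{1/2}\|\Delta x\|.$$

Suppose one of the intervals contains $[2^i,2^j]$. Start at $2^i$ and repeat the step $k\mapsto(1+h(k))k$ as long as the result is at most $2^j$. The process stops beyond $2^{j-1}$, so the values of $h$ used add up to at least $(j-i-1)\log2$. By the last display, the Cauchy–Schwarz inequality and $Kr\le1$, their sum is $\lesssim1+\sqrt{r/\ell}$. This proves (a).

(b) By definability, either $\Lambda_1=0$ near $0$ or $\Lambda_1>0$ near $0$. In the second case, select definably a vortex $(x(\varepsilon),m(\varepsilon))$ as in the statement, with parameters $k(\varepsilon)$ and $\ell(\varepsilon)\ge\Lambda_1(\varepsilon)/2$.

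We have $\varepsilon^{-a}\le k\lesssim\varepsilon^{-1}$ and $\varepsilon^3\lesssim\delta\lesssim\varepsilon$. By Lemma 2.5(2), for small $\varepsilon$ the function $\delta$ is increasing and $\varepsilon\dot k/k\in[-2,-a/2]$.

Put $s=\Gamma'k\varepsilon/\ell$, so that $s\le\kappa^2/(32\Gamma_1)$. Compare the vortices at $\varepsilon$ and $\theta\varepsilon$, where $\theta=1-s$. Then $\delta'\le\delta$ and $as/2\le h\le1$. Lemma 2.5(1), applied to the bounded curve $m(\varepsilon)/\varepsilon$, gives $|m'-\theta m|=o(s\varepsilon)$. Hence $|m'-m|\le4s\varepsilon$. Moreover, $\|x'-x\|\le sG(\varepsilon)$ for the $\gamma$-gauge $G(\varepsilon)=\varepsilon\sup_{[\varepsilon/2,\varepsilon]}\|\dot x\|$.

By the choice of $\Gamma'$ and $H$, the terms of (3.4) that do not contain $\|x'-x\|$ add up to at most half of its left side when $\varepsilon$ is small. Since $k\varepsilon=s\ell/\Gamma'$, what remains is

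$$s^2\ell\varepsilon\lesssim s^2\varepsilon(G+KG^2).$$

Thus $\Lambda_1\le2\ell\lesssim G$ near $0$. □

**Proposition 3.7.** *Let $\eta\in(0,1)$, $\gamma\in[0,1)$, $D>0$ and $\bar x\in\Omega\cap B(p,R)$. There is a $\gamma$-gauge $\Lambda(\varepsilon)\ge\varepsilon$ with the following property for all small $\varepsilon$. Every proximal orbit with*

$$c_0\in B(p,R/2)\cap B(\bar x,D\varepsilon^\gamma),\qquad\|f_0\|\le\varepsilon/2$$

*satisfies $\|f_t\|\le\eta\varepsilon$ for some $t\le\Lambda(\varepsilon)/\varepsilon$.*

*Proof.* *Step 1: constants.* Select definably a minimizer $\hat m(\varepsilon,x,k)$ of $m\mapsto\psi_\varepsilon(x-km,m)$. It exists because the set of moments is compact and nonempty. By Lemma 2.3(3), its total variation in $k$ is at most $V\varepsilon$ for a constant $V$.

Put $\kappa=\eta^2/(8(V+1))$. Take $a,H,\Gamma_2,\Lambda_1$ from Proposition 3.6, with $2D$ in place of $D$. Let $\Gamma_0\ge1$ be the absolute constant in (3.7) below. Choose $b>0$ and $\zeta$ with

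$$b\le\eta/8,\qquad3\sqrt{\Gamma_0b}\le\eta/16,\qquad\Gamma_0Hb\le1/4,\qquad\zeta=b\eta/192 .$$

Let $X_\varepsilon$ be the projection of $G_\varepsilon$ on the first factor. Let $\Lambda_2(\varepsilon)$ be the maximum of $\operatorname{dist}(x,X_{\zeta\varepsilon})$ over $x\in X_\varepsilon\cap B(\bar x,D\varepsilon^\gamma)$. A definable maximizer $x(\varepsilon)$ satisfies $\Lambda_2(\varepsilon)\le\|x(\varepsilon)-x(\zeta\varepsilon)\|$. So $\Lambda_2$ is a $\gamma$-gauge. Set

$$N=\left\lceil\frac{\Gamma_3\Lambda_1(\varepsilon)+\Lambda_2(\varepsilon)/\zeta}{\varepsilon}+\varepsilon^{-3a}\right\rceil,\qquad\Lambda(\varepsilon)=N\varepsilon,$$

where $\Gamma_3$ depends only on $\Gamma_0,\Gamma_2$ and is fixed in Step 4. Since $1-3a>\gamma$, the function $\Lambda$ is a $\gamma$-gauge.

For small $\varepsilon$ we have $2N\varepsilon\le\ell_0$, and so $8KN\varepsilon\le1$. Proposition 3.3 then gives a point $y\in X_{\zeta\varepsilon}$ such that, for $t\le2N$,

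$$\pi_t:=(c_t,f_t)\in G_\varepsilon,\qquad c_t\in B(\bar x,2D\varepsilon^\gamma)\cap B(y,r),\qquad r:=6\zeta N\varepsilon .$$

Suppose, for a contradiction, that $\|f_t\|>\eta\varepsilon$ for $1\le t\le N$.

*Step 2: averages have small defects.* For $1\le j\le N$ and $1\le t\le2N-j$,

$$\|c_{t-1}-c_{t+j-1}\|^2-\|c_t-c_{t+j}\|^2=2q(\pi_t-\pi_{t+j})+\|f_t-f_{t+j}\|^2 .$$

Also $q(\pi_t-\pi_{t+j})\ge-Kj^2\varepsilon^3$ by (2.1). Summing over $t$ gives

$$\sum_{t=1}^{2N-j}\big(2|q(\pi_t-\pi_{t+j})|+\|f_t-f_{t+j}\|^2\big)\le j^2\varepsilon^2(1+8KN\varepsilon)\le2j^2\varepsilon^2. \tag{3.5}$$

For $k\ge1$, let $S_k$ be the minimum of $N$ and a geometric random variable on $\{1,2,\dots\}$ with mean $k$. Let $S_0=0$. Then $\mathbb ES_k^2\le2k^2$. For $1\le t\le N$, define

$$\bar f_k(t)=\mathbb Ef_{t+S_k},\qquad P_k(t)=(c_t-k\bar f_k(t),\bar f_k(t)).$$

For $k\ge1$, summing the increments of the orbit gives $\mathbb Ec_{t+S_k}=c_t-k\bar f_k(t)+k(1-1/k)^Nf_{t+N}$. Hence

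$$\|\mathbb Ec_{t+S_k}-c_t+k\bar f_k(t)\|\le k^2\varepsilon/N. \tag{3.6}$$

Let $\delta_k(t)$ be the largest of the numbers $\psi_\varepsilon(P_i(t))$ and $|q(P_i(t)-P_j(t))|$ with $i,j\in\{0,k,2k\}$. We claim that

$$\sum_{t=1}^N\delta_k(t)\le\Gamma_0k^2\varepsilon^2. \tag{3.7}$$

Put $e_{ij}(t)=\mathbb E|q(\pi_{t+S_i}-\pi_{t+S_j'})|$, where the prime denotes an independent copy. By (3.5), $\sum_te_{ij}(t)\le16k^2\varepsilon^2$.

Use the pair $\pi_{t+S_i}$ in the definition of $\psi_\varepsilon(P_i(t))$. Its covariance $\mathbb E\langle Y,Z-\mathbb EZ\rangle$ equals $\frac12\mathbb Eq(\pi_{t+S_i}-\pi_{t+S_i'})$. The three terms of $\psi_\varepsilon$ are therefore at most $e_{ii}/2$, $9k^2\varepsilon^2/N$ and $8k^2\varepsilon^2/N$. Expanding $\mathbb Eq(\pi_{t+S_i}-\pi_{t+S_j'})$ and using (3.6) also gives

$$|q(P_i(t)-P_j(t))|\le e_{ij}+\tfrac12(e_{ii}+e_{jj})+16k^2\varepsilon^2/N .$$

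This proves (3.7).

*Step 3: at least half of the times produce a vortex.* Take powers of two $k_0\in[\varepsilon^{-a},2\varepsilon^{-a})$ and $k_1\in(bN/2,bN]$. For small $\varepsilon$ we have $k_0<k_1$. Below, $k$ runs over the powers of two in $[k_0,k_1)$. Put

$$\Theta(t)=\sum_k\sqrt{\delta_k(t)/k}.$$

By (3.7), the mean of $\Theta$ over $1\le t\le N$ is at most $3\varepsilon\sqrt{\Gamma_0b}\le\eta\varepsilon/16$. By (3.5), the mean of $\|f_t-\bar f_{k_0}(t)\|^2$ is at most $4k_0^2\varepsilon^2/N=o(\varepsilon^2)$. So at least $N/2$ values of $t$ satisfy

$$\Theta(t)\le\eta\varepsilon/4,\qquad\|\bar f_{k_0}(t)\|\ge3\eta\varepsilon/4 .$$

Fix such a $t$. By (3.6), $\|\bar f_{k_1}(t)\|\le2r/k_1+k_1\varepsilon/N\le\eta\varepsilon/4$.

For $i\in\{k,2k\}$, put $\hat m_i=\hat m(\varepsilon,c_t,i)$. Applying (3.3) to $P_i(t)$ and $(c_t-i\hat m_i,\hat m_i)$ gives

$$i(1-3K\varepsilon i)\|\bar f_i-\hat m_i\|^2\le2\delta_k .$$

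Since $i\le N$, it follows that $\|\bar f_i-\hat m_i\|\le2\sqrt{\delta_k/k}$. Consequently

$$\sum_k\|\bar f_k-\bar f_{2k}\|\le V\varepsilon+4\Theta\le(V+1)\varepsilon .$$

Now sum over $k$ the identity

$$\|\bar f_k\|^2-\|\bar f_{2k}\|^2=3\|\bar f_k-\bar f_{2k}\|^2+\tfrac2k\,q(P_k-P_{2k}).$$

This gives

$$\eta^2\varepsilon^2/2\le3(V+1)\varepsilon\max_k\|\bar f_k-\bar f_{2k}\|+2\Theta^2.$$

Hence $\|\bar f_k(t)-\bar f_{2k}(t)\|\ge\kappa\varepsilon$ for some $k$. Assign $t$ to one such $k$.

*Step 4: counting.* Let $N_k$ be the number of times assigned to $k$, and put $\ell_k=\varepsilon N_k/\Gamma_0$. If $N_k>0$, then by (3.7) one of these times has $\delta_k(t)\le k^2\varepsilon^3/\ell_k$. For that time, $(c_t,f_t,\bar f_k(t),\bar f_{2k}(t))$ is an $(\varepsilon,k,\ell_k)$-vortex.

If this vortex is not admissible, then $N_k<\Gamma_0Hk$. Such $k$ account for at most $\Gamma_0Hk_1\le N/4$ times. So the remaining $k$ satisfy

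$$\sum\ell_k\ge N\varepsilon/(4\Gamma_0),\qquad\ell_k\le\Lambda_1(\varepsilon).$$

Group the remaining $k$ by the power of two $\ell$ with $\ell\le\ell_k<2\ell$. In each group, all but at most one $k$ carry an admissible $(\varepsilon,k,\ell)$-vortex with centre in $B(y,r)$. Proposition 3.6(a) and $r\le N\varepsilon$ give

$$\frac{N\varepsilon}{4\Gamma_0}\le\sum_{\ell\le\Lambda_1}2\ell\big(1+\Gamma_2+\Gamma_2\sqrt{r/\ell}\big)\lesssim\Lambda_1+\sqrt{N\varepsilon\Lambda_1}.$$

Thus $N\varepsilon\le\Gamma_3\Lambda_1$ for a constant $\Gamma_3$ that depends only on $\Gamma_0$ and $\Gamma_2$. This contradicts the definition of $N$. □

We return to Algorithm 3.1 and read a Tseng step as an inexact proximal step, following [21]. In (1.2), the vector $v=z-Tz$ belongs to $Mu$, and $\|Tz-u\|\le\sigma\|z-u\|$. Hence

$$(1-\sigma)E(z)\le\|v\|\le(1+\sigma)E(z),\qquad2\langle v,z-u\rangle\ge(1+\tau)\|v\|^2. \tag{3.8}$$

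Put

$$v_n=z_n-Tz_n,\quad v_n'=y_n-Ty_n,\quad g_n=\beta_nv_n+v_n',\quad d_n=x_n-x_{n-1},$$

$$r_n^2=\beta_n(1-\beta_n+\tau)\|v_n\|^2+\tau\|v_n'\|^2,\qquad\xi_n=2\|v_n\|+\|d_n\|.$$

Then $d_{n+1}=\alpha_nd_n-g_n$, and

$$2\beta_n\langle v_n,z_n-u_n\rangle+2\langle v_n',z_n-w_n\rangle\ge\|g_n\|^2+r_n^2,\qquad r_n^2\ge\nu\|g_n\|^2. \tag{3.9}$$

The first inequality follows from (3.8). The second follows from the Cauchy–Schwarz inequality and from $\|g_n\|=\|z_n-Ty_n\|\le(1+\beta_nL^*)\|v_n\|$.

Since $\|v_n'-v_n\|\le(1+L^*)\beta_n\|v_n\|$, we have $\|v_n\|\lesssim r_n\lesssim\|v_n\|$. By (3.8) and Lipschitz continuity, the points $z_n,u_n,y_n,w_n$ lie within $O(\xi_n)$ of $x_n$, and

$$E(x_n)\lesssim\xi_n,\qquad\xi_{n+1}\lesssim\xi_n. \tag{3.10}$$

Let $s_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots$ and $\tilde x_n=x_n+\alpha_ns_nd_n$. Then

$$s_n\to(1-\alpha)^{-1},\qquad\tilde x_{n+1}=\tilde x_n-s_ng_n,\qquad\tilde x_n-z_n=(s_n-1)\alpha_nd_n .$$

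Given a proximal orbit, let $c(t)$ be its piecewise linear interpolation. Take times $t_n\ge0$ with $t_{n+1}=t_n+s_n(1+\beta_n)$. Put $I_n=\{\lceil t\rceil:t_n<t\le t_{n+1}\}$ and $W_n=\max_{j\in I_n}\|f_j\|$. The next estimate is an inertial energy inequality in the manner of [1], with a moving reference point.

**Proposition 3.8.** *There are $n_0$ and $\omega,\lambda,\Gamma>0$ such that $\Phi_n=\|\tilde x_n-c(t_n)\|^2+\omega\|d_n\|^2$ has the following properties for $n\ge n_0$.*

*(a) If $u_n$, $w_n$ and all $c_j$ with $j\in I_n$ lie in $B(p,R)$, and $\xi_n+W_n\le\lambda$, then*

$$\Phi_{n+1}\le\big(1+\Gamma(\xi_n+W_n)\big)\Phi_n-\lambda\xi_n^2+\Gamma W_n^2 .$$

*(b) If $A$ is pseudo-monotone and the orbit is constant, equal to $(\bar x,0)$ with $\bar x\in\Omega$, then $\Phi_{n+1}\le\Phi_n-\lambda\xi_n^2$. This part needs neither (2.1) nor definability.*

*Proof.* (a) Put $e_n=\tilde x_n-c(t_n)$ and $\mathcal R_n=(\xi_n+W_n)(W_n+\|e_n\|^2+\xi_n^2+W_n^2)$. Let $(u,v)$ be $(u_n,v_n)$ or $(w_n,v_n')$, and let $j\in I_n$. We have $u-c_j=e_n+(u-\tilde x_n)+O(W_n)$ and $\|u-\tilde x_n\|\lesssim\xi_n$. So (2.1) gives

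$$\langle v-f_j,e_n\rangle\ge\langle v,\tilde x_n-u\rangle-O(\mathcal R_n). \tag{3.11}$$

For a convex combination $f$ of the $f_j$ with $j\in I_n$,

$$e_{n+1}=e_n-s_n\big(\beta_n(v_n-f)+(v_n'-f)\big).$$

Expanding the square and using (3.11) and (3.9), we get

$$\|e_{n+1}\|^2\le\|e_n\|^2-s_nr_n^2+b_n\big(\|d_{n+1}\|^2-\alpha_n^2\|d_n\|^2\big)+O(\mathcal R_n),$$

where $b_n=s_n(s_n-1)$. Convexity and (3.9) give $\|d_{n+1}\|^2\le\alpha_n\|d_n\|^2+r_n^2/(\nu(1-\alpha_n))$. Therefore

$$\Phi_{n+1}-\Phi_n\le\Big(\frac{b_n+\omega}{\nu(1-\alpha_n)}-s_n\Big)r_n^2+(1-\alpha_n)(\alpha_nb_n-\omega)\|d_n\|^2+O(\mathcal R_n).$$

Take $\omega$ slightly larger than $\alpha^2/(1-\alpha)^2$. By (C2), both coefficients have negative limits. For small $\lambda$, Young's inequality absorbs the terms $\xi_nW_n$ and $(\xi_n+W_n)\xi_n^2$ of $\mathcal R_n$. This proves (a).

(b) Here $\langle v,u-\bar x\rangle\ge0$ for every $v\in Mu$. So (3.11) and the subsequent inequalities hold with no error term. □

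**Proposition 3.9.** *Let $\gamma\in[0,1)$, $D>0$ and $\bar x\in\Omega\cap B(p,R)$. There is a $\gamma$-gauge $\Lambda^*$ with the following property for all small $\varepsilon$. If $n\ge n_0$, $\xi_n\le\varepsilon$ and $x_n\in B(p,R/4)\cap B(\bar x,D\varepsilon^\gamma)$, then some $n'$ satisfies*

$$n\le n'\le n+\Lambda^*(\varepsilon)/\varepsilon,\qquad\xi_{n'}\le\varepsilon/2,\qquad\sum_{m=n}^{n'}\xi_m\le\Lambda^*(\varepsilon).$$

*Proof.* Take $\Lambda$ from Proposition 3.7, with $2D$ in place of $D$ and with $\eta$ chosen below. Put $Q=\lceil\Lambda(\varepsilon)/(\eta^2\varepsilon)\rceil$ and $\Lambda^*(\varepsilon)=Q\varepsilon$. Then $\Lambda^*$ is a $\gamma$-gauge and $Q\eta^2\ge1$.

Start the proximal orbit at $(u_n,v_n)$, with $t_n=0$. Since $Q\varepsilon\to0$, Propositions 3.3 and 3.7 give, for $0\le i<Q$, that $W_{n+i}\le\varepsilon$, and that $W_{n+i}\le2\eta\varepsilon$ when $i\ge\Lambda(\varepsilon)/\varepsilon$. Hence

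$$\sum_{i<Q}W_{n+i}^2\le6Q\eta^2\varepsilon^2.$$

Also $\Phi_n\lesssim\varepsilon^2$.

We show by induction on $i\le Q$ that $\sum_{m=n}^{n+i-1}\xi_m^2\le Q\varepsilon^2/4$. Suppose this holds for some $i<Q$. The Cauchy–Schwarz inequality and (3.10) give $\sum_{m=n}^{n+i}\xi_m\lesssim Q\varepsilon=o(1)$. So Proposition 3.8(a) applies for $n\le m\le n+i$, and the product of its factors $1+\Gamma(\xi_m+W_m)$ is at most $2$. Therefore

$$\lambda\sum_{m=n}^{n+i}\xi_m^2\le2\big(\Phi_n+6\Gamma Q\eta^2\varepsilon^2\big)\lesssim Q\eta^2\varepsilon^2,$$

with a constant independent of $\eta$. A small fixed $\eta$ closes the induction.

For $i=Q$, the bound yields $n'\in[n,n+Q)$ with $\xi_{n'}\le\varepsilon/2$. It also gives $\sum_{m=n}^{n'}\xi_m\le Q\varepsilon/2$. □

We can now prove the convergence theorems.

**Theorem 3.10.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex, let $A$ be $L$-Lipschitz, let $\mu\in(0,1/L)$, and assume (C1) and (C2). Suppose that $\mathrm{VI}(C,A)$ is almost monotone at $p\in\Omega$ and definable near $p$. Then $p$ has a neighbourhood $U$ such that every sequence of Algorithm 3.1 with two consecutive terms in $U$ converges to some $\bar x\in\Omega$. Moreover:*

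*(a) $\sum_n\big(\|x_{n+1}-x_n\|+E(x_n)\big)<\infty$, and $\min_{m\le n}E(x_m)=o(1/n)$.*

*(b) If (1.4) holds near $\bar x$, then*

$$\|x_n-\bar x\|\le\sum_{m\ge n}\|x_{m+1}-x_m\|=O\big(n^{-\frac\gamma{1-\gamma}}\big),\qquad\min_{m\le n}E(x_m)=O\big(n^{-\frac1{1-\gamma}}\big).$$

*Proof.* (a) Apply Proposition 3.9 with $\gamma=0$, $D=R$ and centre $p$. Choose $j_0$ so large that it applies to all $\varepsilon\le2^{-j_0}$ and that $\sum_{j\ge j_0}\Lambda^*(2^{-j})\le R/8$.

The operator $T$ is Lipschitz and fixes $p$. So we can choose $U$ such that every sequence in the statement has an index $n_{j_0}\ge n_0$ with $\|x_{n_{j_0}}-p\|\le R/8$ and $\xi_{n_{j_0}}\le2^{-j_0}$.

Repeated use of Proposition 3.9 gives nondecreasing indices $n_j$ with

$$\xi_{n_j}\le2^{-j},\qquad\sum_{m=n_j}^{n_{j+1}}\xi_m\le\Lambda^*(2^{-j}).$$

The iterates stay in $B(p,R/4)$ because $\|d_m\|\le\xi_m$, so the construction can always be continued. If $(n_j)$ is bounded, some $\xi_n$ vanishes, and so do all later ones by (3.10). In either case $\sum\xi_m<\infty$.

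Hence $x_n$ converges to some $\bar x$, and $E(\bar x)=0$ by (3.10). Averaging $E(x_m)$ over $n/2\le m\le n$ gives the residual bound.

(b) Let $\bar x_n$ be a solution nearest to $x_n$. For large $n$, apply Proposition 3.8(a) at all $m\ge n$, with the constant orbit $(\bar x_n,0)$. Since $\sum\xi_m<\infty$, we get $\Phi_m\lesssim\Phi_n$. Letting $m\to\infty$ gives

$$\|\bar x-\bar x_n\|\lesssim\operatorname{dist}(x_n,\Omega)+\xi_n .$$

By (1.4) and (3.10), there is $D$ such that $\|x_n-\bar x\|\le D\xi_n^\gamma$ for all large $n$.

Repeat the construction of (a) with these $\gamma$, $D$ and $\bar x$. It gives indices with

$$n_j\lesssim2^{j(1-\gamma)},\qquad\sum_{m\ge n_j}\xi_m\lesssim2^{-j\gamma}.$$

Hence $\sum_{m\ge n}\xi_m=O(n^{-\gamma/(1-\gamma)})$, and both estimates follow. □

**Theorem 3.11.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $A$ be pseudo-monotone and $L$-Lipschitz on $\mathbb R^d$, with $\Omega\ne\emptyset$. Let $\mu\in(0,1/L)$ and assume (C1) and (C2). Then every sequence of Algorithm 3.1 converges to some $\bar x\in\Omega$.*

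*If $\bar x$ is non-flat and the problem is definable near $\bar x$, then (a) and (b) of Theorem 3.10 hold. If in addition $A$ and $C$ are semi-algebraic, then (1.4), and hence the estimates in (b), hold for some $\gamma\in(0,1)$.*

*Proof.* By Proposition 3.8(b), the sequence is bounded and $\xi_n\to0$. By (3.10), a cluster point $\bar x$ lies in $\Omega$. The energy $\Phi_n$ associated with $\bar x$ is eventually nonincreasing and tends to $0$ along a subsequence. So $x_n\to\bar x$.

Now apply Proposition 3.2 and Theorem 3.10 with $p=\bar x$. The last assertion is the Łojasiewicz inequality [4, Fact 2.9] for the continuous semi-algebraic functions $E$ and $\operatorname{dist}(\cdot,\Omega)$, which have the same zeros. □

For a $C^3$ operator, non-flatness excludes only limits with both $A\bar x=0$ and $DA(\bar x)=0$.

Theorem 3.10 also covers two further classes. The first contains the test operator of [19]. The second consists of hidden monotone equations, which arise in games [20] and need not have a Minty solution.

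**Theorem 3.12.** *In Theorem 3.10, almost monotonicity at $p$ may be replaced by either of the following conditions.*

1. *Near $p$, $A=\phi F$, where $F$ is monotone and $\phi$ is a positive Lipschitz function.*
2. *$C=\mathbb R^d$, and $Ax=D\chi(x)^{\mathsf T}F(\chi(x))$ near $p$, where $F$ is monotone, $\chi$ is $C^2$, and $D\chi(p)$ is surjective.*

*Proof.* (1) Write $v=\phi(x)v_0$ and $w=\phi(y)w_0$, with $v_0\in(F+N_C)x$ and $w_0\in(F+N_C)y$. By monotonicity,

$$\langle v-w,x-y\rangle\ge(\phi(x)-\phi(y))\langle v_0,x-y\rangle,$$

and (2.1) follows.

(2) Both $D\chi(x)(x-y)$ and $D\chi(y)(x-y)$ equal $\chi(x)-\chi(y)+O(\|x-y\|^2)$. Surjectivity gives $\|F(\chi(x))\|\lesssim\|Ax\|$ near $p$. Monotonicity of $F$ now yields (2.1). □

## 4. EXAMPLES

In this section $\alpha_n=0$ and $\beta_n=\beta\in[0,1]$. We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

**Example 4.1 (a cubic zero).** Let $C=\mathbb C$, let $m\ge1$ be an integer, and put

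$$Az=\frac{|z|^{2m}}{1+|z|^{2m}}\,iz .$$

This operator is Lipschitz, analytic and semi-algebraic. It is pseudo-monotone, since at each point it is a positive multiple of the monotone operator $z\mapsto iz$. We have $\Omega=\{0\}$, and (1.4) holds with $\gamma=1/(2m+1)$.

With $\phi=\mu|Az|/|z|$, we find $Tz=z(1-i\phi-\phi^2+O(\phi^3))$. Hence

$$|x_{n+1}|^2=|x_n|^2\big(1-(1+2\beta-\beta^2)\phi_n^2+O(\phi_n^3)\big).$$

For small $x_1\ne0$, the increments of $|x_n|^{-4m}$ tend to a positive constant. Therefore

$$|x_n|\asymp n^{-\frac1{4m}}=n^{-\frac{\gamma}{2(1-\gamma)}},\qquad E(x_n)\asymp|x_{n+1}-x_n|\asymp n^{-\frac12-\frac1{4m}} .$$

The length is infinite, and the classical exponent is exact. The case $m=1$ shows that the order three in Definition 2.1(2) cannot be raised.

Near $0$, this operator satisfies (2.1) with the maximum raised to the power $2m/(2m+1)$. So no power below one can be used in (2.1).

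Smoothness cannot simply be deleted from Definition 2.1(2) either. On $\mathbb R\times\mathbb C$, the operator

$$(s,z)\mapsto\frac{s^2+|z|^4}{s^2+|z|^2+|z|^4}\,(s,iz)$$

is Lipschitz, semi-algebraic and pseudo-monotone. It vanishes only to first order along the $s$-axis. On the invariant plane $s=0$, it is the operator above with $m=1$.

**Example 4.2 (the rate is attained).** Let $\gamma\in(0,1)$, $C=\mathbb R\times[0,\infty)$ and

$$A(s,t)=\big(\operatorname{sign}(s)\min\{|s|,1\}^{1/\gamma},\,1\big).$$

This operator is monotone, Lipschitz, definable and nowhere zero. We have $\Omega=\{0\}$, and (1.4) holds with exponent $\gamma$. From $(a_1,0)$ with small $a_1>0$, the iterates are $(a_n,0)$, where

$$a_{n+1}=a_n-(1+\beta+o(1))\mu a_n^{1/\gamma}.$$

Hence $a_n\asymp n^{-\gamma/(1-\gamma)}$ and $E(x_n)\asymp n^{-1/(1-\gamma)}$. Both exponents in Theorems 3.10(b) and 3.11 are attained.

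**Example 4.3 (definability is needed).** Let $C=\mathbb C$, $\beta=0$ and $r=|z|$. Computing the Jacobian in polar coordinates shows that a Lipschitz field $(a(r)+ib(r))z/r$ is monotone if

$$a,a'\ge0,\qquad(b'-b/r)^2\le4aa'/r\quad\text{almost everywhere}.$$

These conditions hold for the field $F_0$ with $a=2(1-r^{-2})_+$ and $b=r(1-r^{-2})_+^2$. Put

$$\rho_0=\tfrac12,\qquad\rho_j=\rho_{j-1}^4,\qquad\omega_j=\rho_{j-1}^3,\qquad F(z)=\sum_{j\ge1}\omega_j\rho_jF_0(z/\rho_j).$$

Then $F$ is monotone and Lipschitz, vanishes only at $0$, and satisfies $|Fz|=o(|z|)$ there. On $\rho_{j-1}/4\le r\le\rho_{j-1}$, its coefficients are $b=(1+o(1))\omega_jr$ and $a=O(\omega_j^2r)$.

For each operator below take $\mu\le1/(4L)$. Then

$$|Tz|\ge\tfrac23|z|,\qquad|Tz|^2=|z|^2-2\mu\langle Au,u\rangle+O(|Az|^2).$$

First let $A=F$. Every nonzero orbit tends to $0$, so for all large $j$ it crosses the annulus $\mathcal A_j=\{\rho_{j-1}/3\le r\le\rho_{j-1}/2\}$. The crossing takes $\gtrsim\omega_j^{-2}$ steps, each of length $\asymp\omega_j\rho_{j-1}$. So the total length is infinite.

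Next let $\chi(z)=ze^{-i|z|^2}$. On the unit disc put

$$Az=D\chi(z)^{\mathsf T}F(\chi(z))=(a-2r^2b+ib)z/r,$$

and extend $A$ by composing it with the projection onto the disc. Its only zero is $0$, and it satisfies condition (2) of Theorem 3.12 there.

On $\mathcal A_j$ we have $\langle Au,u\rangle=-(2+o(1))\omega_jr^4$ and $|Az|^2=o(\omega_jr^4)$. So $|Tz|>|z|$ on $\mathcal A_j$ for large $j$. An orbit starting in $\mathcal A_j$ never enters the inner disc, and hence does not converge. Without definability, even the local convergence in Theorem 3.10 can fail.

## 5. CONCLUSIONS

Near a non-flat point, a Lipschitz pseudo-monotone variational inequality is monotone up to a defect proportional to its residual. For locally definable problems in $\mathbb R^d$, and under (C1) and (C2), this property gives the inertial normal S-type Tseng algorithm finite length. It also doubles the exponent obtained from a Hölder error bound. At a cubic zero, the classical exponent can be exact.

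The exponent we prove is the same for all admissible inertial and S-iteration parameters. The constants depend on the problem and on the orbit, and our residual estimates concern the best iterate. We have not proved the corresponding estimates for the last residual.
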